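# A superpolynomial lower bound for ideal formulations of dualized linear assignment interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard mixed integer model of linear assignment interdiction couples the leader's binary deletion variables with the follower's dual prices. Any linear function can be minimized over the resulting set of deletions and prices in polynomial time. We show that its convex hull nevertheless has no linear extended formulation of polynomial size. For explicit $n\times n$ profit matrices whose entries have polynomially many bits, every such formulation has $n^{\Omega(\log\log n)}$ inequalities. No complexity assumption is used. The same construction gives mixed-integer dual network sets with superpolynomial extension complexity. This answers negatively the compact formulation question left open by Conforti, Di Summa, Eisenbrand and Wolsey (2009).

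**Keywords** Bilevel programming · Assignment interdiction · Extended formulations · Mixed-integer dual network sets

## 1 Introduction

In an interdiction problem a *leader* damages a system, and a *follower* then operates what remains. When the follower solves a linear program (LP), duality turns the two levels into one mixed integer program (MIP). Such models often have weak relaxations. It is therefore natural to look for a small *ideal* formulation, i.e., one whose LP relaxation projects exactly onto the convex hull of the feasible points.

We study this question for the *Linear Assignment Interdiction Problem* (**LAIP**) of Stozhkov et al. (2016). Let $G=(V\cup U,E)$ be a bipartite graph. The leader deletes vertices $i\in V$ and $j\in U$ at costs $a_i$ and $b_j$, and binary variables $y_i$ and $z_j$ record these decisions. The follower selects a matching of maximum weight with respect to profits $d_{ij}$, and the leader pays $c_{ij}$ for each selected edge. We work under the following assumption.

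**A1.** $G$ is complete bipartite, $|V|=|U|=n$, and $\mathbf d\in\mathbb Z_+^{n\times n}$.

In the MIP of Stozhkov et al. (2016), deletions and the follower's dual prices are tied together by the constraints

$$\lambda_i+\mu_j\ge d_{ij}(1-y_i-z_j),\qquad \lambda_i+\mu_j\ge0,\qquad y_i,z_j\in\{0,1\}\qquad\forall\, i\in V,\ j\in U. \tag{1}$$

Denote by $P(\mathbf d)$ the convex hull of the solutions of (1). In the zero-sum case $\mathbf c=\mathbf d$ no other constraint is needed, and **LAIP** becomes

$$\min\Big\{\sum_{i\in V}(a_iy_i+w_i\lambda_i)+\sum_{j\in U}(b_jz_j+w_j\mu_j):\ (\mathbf y,\mathbf z,\boldsymbol\lambda,\boldsymbol\mu)\in P(\mathbf d)\Big\} \tag{2}$$

with $\mathbf w=\mathbf 1$. Other vectors $\mathbf w$ model vertices with capacities.

An *extended formulation* of a polyhedron $P$ is a linear system whose solution set projects onto $P$. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in such a system. Although **LAIP** is strongly *NP*-hard for general $\mathbf c$ (Stozhkov et al. 2016), problem (2) is polynomially solvable for every objective. Thus, computational complexity is no obstacle to a compact description of $P(\mathbf d)$. Our main result is that in general none exists. Logarithms are binary.

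**Theorem 1** *For every sufficiently large $n$ there is a matrix $\mathbf d\in\mathbb Z_+^{n\times n}$, computable in time polynomial in $n$, such that $\operatorname{xc}(P(\mathbf d))\ge n^{(\log\log n)/50}$.*

A *mixed-integer dual network set* is defined by constraints $x_u-x_v\le\tau_{uv}$, bounds on the variables, and integrality of some of the variables.

**Theorem 2** *For every sufficiently large $n$ there is a bounded rational mixed-integer dual network set with at most $n$ variables, computable in time polynomial in $n$, whose convex hull has extension complexity at least $n^{(\log\log n)/50}$. All its integer variables are binary.*

Three lines of earlier work are closest to ours. The first concerns interdiction. Zenklusen (2010) studies matching interdiction with a budget. The submodularity that makes (2) tractable goes back to Shapley (1962), and Zhou et al. (2026) use related properties to derive valid inequalities for network interdiction.

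The second concerns mixed-integer dual network sets, which include many mixing and lot-sizing models. Conforti et al. (2009) give an extended formulation whose size depends on the number of fractional parts occurring at vertices of the convex hull. They show that this number can be exponential, and leave open whether a different formulation is always compact. Special cases are described in the original space by Conforti et al. (2007, 2010). Recently, Zambelli (2026) showed that optimization over these sets takes strongly polynomial time. Theorem 2 settles the formulation question in the opposite direction.

The third concerns lower bounds on extension complexity (Yannakakis 1991; Fiorini et al. 2015). Such bounds are known for other tractable problems, notably matroids (Rothvoss 2013) and nonbipartite matching (Rothvoss 2017). We use the method of replacing rectangles by subcubes, developed by Chan et al. (2016), Göös et al. (2016, 2020) and Kothari et al. (2017). The new ingredients are a family of inequalities built from two crossing systems of paths, and a shifting argument that restricts which subcubes can occur.

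Section 2 records the tractability results. Section 3 constructs the instances, and Sect. 4 proves the lower bound. Section 5 discusses its scope.

## 2 Tractability issues

The next statement follows from known techniques (Shapley 1962; Conforti et al. 2009). It shows that the hardness in Theorem 1 is purely polyhedral and requires large profits.

**Proposition 1** *Problem (2) is solvable in polynomial time for every rational objective. Moreover, $\operatorname{xc}(P(\mathbf d))=O(n^2(D+1))$, where $D=\max d_{ij}$.*

*Proof* Fix the deleted set $S$. The remaining problem is dual to a transportation problem. It is bounded if and only if $\mathbf w\ge0$ and $w(V)=w(U)$, whatever $S$ is. In that case its value $\varphi(S)$ is the maximum profit of an assignment in $G-S$ with vertex capacities $\mathbf w$.

By duality and total unimodularity, $\varphi(S)$ is the minimum of $\sum_{v\notin S}w_v\pi_v$ over vectors $\pi\in\{0,\dots,D+1\}^{V\cup U}$ that satisfy all inequalities $\pi_i+\pi_j\ge d_{ij}$ and equal $D+1$ exactly on $S$. These inequalities are preserved by taking maxima on $V$ and minima on $U$, or conversely. Since the cost is separable, $S\mapsto\varphi(S\triangle V)$ is submodular. Hence (2) reduces to submodular function minimization, which takes polynomial time (Schrijver 2000).

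For the second claim, let $u_{v,t}$ indicate that $\pi_v\ge t$. The vectors above are described by

$$1\ge u_{v,1}\ge\dots\ge u_{v,D+1}\ge0,\qquad u_{i,t}+u_{j,d_{ij}+1-t}\ge1\quad(1\le t\le d_{ij}).$$

This system is totally unimodular. Give $v$ the deletion variable $u_{v,D+1}$ and the price $\sum_{t\le D}(u_{v,t}-u_{v,D+1})$, and add the recession cone of (1). The resulting polyhedron has the same minimum as $P(\mathbf d)$ for every objective, so the two coincide. □

We use two published results in the lower bound.

**F1** (Yannakakis 1991). Suppose that $\operatorname{xc}(P)\le r$. For any points of a face of $P$ and any inequalities valid on that face, the matrix of slacks is a sum of at most $r+1$ nonnegative matrices of rank one.

**F2** (Janson 1990). Let $X=\sum_sI_s$, where each $I_s$ is a product of variables from one family of independent Bernoulli variables. Let $\Delta$ be the sum of $\mathbb E[I_sI_{s'}]$ over ordered pairs that share a variable, including $s=s'$. Then $\Pr[X\le(1-\epsilon)\mathbb EX]\le\exp(-\epsilon^2(\mathbb EX)^2/(2\Delta))$ for $0\le\epsilon\le1$.

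## 3 Construction of the instances

### 3.1 Basic scheme

Let $k$ be a positive integer and put $m=100k^22^k$. We need a bipartite graph $\Gamma$, whose vertices are called *rows* and *columns*, or jointly *lines*, with the following properties:

- each line has a type in $\{1,\dots,2m\}$ and has exactly one neighbor of each type;
- $\Gamma$ has no cycle of length at most $8m+3$;
- $\Gamma$ has $m^{O(m)}$ vertices.

Such a graph is obtained as in Margulis (1982). The matrices $E_1=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $E_2=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a free group, so the matrices $E_1^tE_2E_1^{-t}$, $1\le t\le4m^2$, are free generators of a subgroup. Denote them by $s_{ij}$, $1\le i,j\le2m$. Words of length at most $8m+3$ in these generators have entries of size $m^{O(m)}$. Thus, the nontrivial reduced words among them remain nontrivial modulo a suitable integer $b=m^{O(m)}$. Join row $(i,\gamma)$ to column $(j,\gamma s_{ij})$ for all $\gamma\in SL_2(\mathbb Z_b)$. A short cycle would give a short reduced word equal to the identity.

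Next, we build a digraph $H$. Each edge of $\Gamma$, called a *crossing*, gives two *inner* nodes, its entry and its exit, and an arc from the entry to the exit. Each row has a *source* and each column has a *sink*. Sources and sinks are the *terminals*. There are two further nodes $o_0$ and $o_1$. Lines become directed paths:

- a row runs from its source through its $2m$ crossings, in increasing order of column type, to $o_1$;
- a column runs from $o_0$ through its $2m$ crossings, in increasing order of row type, to its sink.

Each arc lies on at most one row and at most one column. Let $N$ be the set of inner nodes and terminals, and let $\nu=|N|=m^{O(m)}$. Then $H$ has at most $2\nu$ arcs.

Given $n$, put $q=\lfloor n^{1/11}\rfloor$ and choose the largest $k$ with

$$\nu\le q^{1/16}\quad\text{and}\quad 2^k\le\log q. \tag{3}$$

Since $\log\nu=O(k^32^k)$, we have $k=(1-o(1))\log\log n$. From now on $n$ is sufficiently large.

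A *configuration* is a vector $\sigma\in\{0,1\}^N$, extended by $\sigma_{o_0}=0$ and $\sigma_{o_1}=1$. An arc $(u,v)$ is a *descent* if $\sigma_u>\sigma_v$ and an *ascent* if $\sigma_u<\sigma_v$. Let $\delta(\sigma)$ be the number of descents. A source is *active* if its value is 1, and a sink is *active* if its value is 0.

On rows, let $\prec$ be the transitive closure of the relation "$R$ and $R'$ cross a common column and $R$ has the smaller type". Define $\prec$ on columns in the same way. Comparable lines are at distance less than $4m$ in $\Gamma$.

Let $\sigma^0$ equal 1 on the sinks and 0 on the rest of $N$. For a row $R$ or a column $C$ we modify $\sigma^0$ as follows.

- In an *$R$-configuration*, the source of $R$ and all nodes of $N$ on rows $R'\succ R$ are set to 1. The inner nodes of $R$ take arbitrary values.
- In a *$C$-configuration*, the sinks of columns $C'\preceq C$ are set to 0, and all nodes of $N$ on columns $C'\succ C$ are set to 1. The inner nodes of $C$ take arbitrary values.

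All descents of an $R$-configuration lie on $R$. Indeed, consider an arc off $R$ whose tail has value 1. Its tail is on a row $R'\succeq R$, so its head is on a row $R''\succ R$, is a sink, or is $o_1$. Similarly, all descents of a $C$-configuration lie on $C$, because the head of any other arc with tail value 1 is on a column $C'\succ C$ or is $o_1$.

We single out the following *test configurations*. Crossings are numbered along the line in question.

- For $i\le m<j$, let $\sigma^R_{ij}$ be the $R$-configuration that is 0 on $R$ exactly from the exit of crossing $i$ to the exit of crossing $j$. Its *pivot* is the latter exit.
- For $j\le m<i$, let $\sigma^C_{ij}$ be the $C$-configuration that is 1 on $C$ exactly from the entry of crossing $j$ to the entry of crossing $i$. Its *pivot* is the former entry.

A test configuration has exactly one descent, the arc of crossing $i$. Its line has exactly one ascent, which is incident to the pivot and is called the *pivot arc*.

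A *subcube* is a set of configurations obtained by fixing the values of some nodes. We will show that a small formulation of $P(\mathbf d)$ produces the object excluded next. The logarithmic relation between $k$ and $m$ is in the spirit of the degree bound of Buss and Pitassi (1998) for the induction principle.

**Proposition 2** *There is no function $\Phi(\sigma)=\sum_Q\kappa_Q\mathbf 1[\sigma\in Q]$, with positive coefficients $\kappa_Q$ and subcubes $Q$ fixing at most $k$ nodes each, such that:*

*(i) $\Phi(\sigma)\le1.1\,\delta(\sigma)$ for every configuration;*

*(ii) $\Phi(\sigma)\ge0.9$ for every test configuration;*

*(iii) whenever one of the subcubes contains a test configuration, it fixes the pivot of that configuration.*

*Proof* For a crossing $RC$, let $Z(C,R)$ consist of the nodes of $N$ on lines within distance $4m$ of $C$ in $\Gamma-RC$. Define $Z(R,C)$ symmetrically. The absence of short cycles has two consequences. First, for a fixed line $L$, the sets $Z(L',L)$ over the neighbors $L'$ of $L$ are disjoint. Second, if the two nodes of crossing $RC$ are disregarded, then no line meets both $Z(R,C)$ and $Z(C,R)$.

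Suppose that $\Phi$ exists. Let $L'$ be the $i$-th line crossed by a line $L$. Call $Q$ *sharp* for $\sigma^L_{ij}$ if it contains this configuration and fixes a node of $Z(L',L)$. For fixed $L$, a subcube is sharp for at most $k^2$ pairs $(i,j)$: disjointness leaves at most $k$ choices of $i$, and (iii) leaves at most $k$ choices of $j$.

A subcube that contains some $L$-configuration contains a uniformly random one with probability at least $2^{-k}$. On $L$-configurations we have $\Phi\le1.1(4m+1)\le6m$. Hence all such subcubes have total weight at most $6m2^k$. Averaged over the $m^2$ pairs $(i,j)$, the weight of the sharp subcubes is therefore at most

$$6k^22^k/m=0.06.$$

Choose uniformly a crossing $RC$ whose row type $i'$ exceeds $m$ and whose column type $i$ is at most $m$. Also choose $j>m$ and $j'\le m$ uniformly. By the above bound, there is a choice for which the sharp weights of $\sigma'=\sigma^R_{ij}$ and $\sigma''=\sigma^C_{i'j'}$ add up to at most $0.12$.

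Define $\sigma^\times$ to equal $\sigma'$ on $Z(R,C)$, $\sigma''$ on $Z(C,R)$, and $\sigma^0$ elsewhere. This is consistent, because the two sets share only the nodes of crossing $RC$, where both configurations have their descent. Both $\sigma'$ and $\sigma''$ equal $\sigma^0$ outside the two sets. Thus, $\sigma^\times$ agrees with $\sigma'$ outside $Z(C,R)$ and with $\sigma''$ outside $Z(R,C)$. Moreover, on each line it agrees entirely with one of them. It follows that $\delta(\sigma^\times)=1$.

Every subcube that contains $\sigma'$ and is not sharp for it contains $\sigma^\times$. The same holds for $\sigma''$. These two families are disjoint, since by (iii) a member of the first fixes the pivot of $\sigma'$, which belongs to $Z(R,C)$. Consequently, $\Phi(\sigma^\times)\ge1.8-0.12>1.1$, contrary to (i). □

### 3.2 A system of potentials

We now expand $H$ into a network in which a path of almost any prescribed length can be selected along each arc. Put $\ell=3q+4$ and $T=2^{2q}+1$.

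Each $v\in N$ is replaced by $q$ *slots* $(v,1),\dots,(v,q)$. The nodes $o_0$ and $o_1$ have one slot each. For every arc $(u,v)$ of $H$, connect every slot of $u$ to every slot of $v$ by a separate copy of the following network.

- There are $k$ *segments* in series, indexed by $g\in\mathbb Z_k$.
- Each segment consists of $q^7$ parallel *lanes*, indexed by the residues modulo $q^7$.
- Each lane has $\ell+1$ stages in series. Stage $t=0,\dots,\ell-1$ has two parallel directed *links*, of lengths $0$ and $2^t$. The last stage has one link, of length $-2^{\ell-1}$.

For an integer $\Lambda$ with $|\Lambda|<2^{\ell-1}$, the *route of length $\Lambda$* in a segment is the unique path of that length through lane $\Lambda\bmod q^7$.

Introduce a real variable $\pi$ for every node and every link of the expanded network, and a binary variable $\eta_t$ for every slot $t$ of a terminal. Denoting the length of link $f$ by $\tau_f$, we impose

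$$\pi_f\ge\pi_v,\quad \pi_f\ge\pi_u-\tau_f\qquad\text{for each link } f=(u,v), \tag{4a}$$

$$\pi_{o_0}\ge0,\quad\pi_{o_1}\le1, \tag{4b}$$

$$\eta_t=1\ \Rightarrow\ \pi_t\ge1+kT\qquad\text{for each slot $t$ of a source}, \tag{4c}$$

$$\eta_t=1\ \Rightarrow\ \pi_t\le-kT\qquad\text{for each slot $t$ of a sink}. \tag{4d}$$

This system has $O(\nu kq^{10})=o(n)$ variables and constraints.

### 3.3 Valid inequalities and feasible points

A *pointer vector* $p\in\{1,\dots,q\}^N$ selects one slot of each node. An *offset vector* $\beta$ consists of integers $\beta_v^g$, $g\in\mathbb Z_k$, of absolute value at most $2^{3q+1}$, with $\beta_v^g=0$ unless $v$ is an inner node.

For each arc $(u,v)$ of $H$, consider the copy joining the selected slots, and take in its segment $g$ the route of length $\beta_u^g-\beta_v^g$. Let $F(p,\beta)$ be the set of all links taken.

**Proposition 3** *Every solution of (4) satisfies*

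$$\sum_{f=(u,v)\in F(p,\beta)}(\pi_f-\pi_v)\ \ge\ kT\sum_{v\text{ terminal}}\eta_{(v,p_v)}. \tag{5}$$

*Proof* For a node $v$ of $H$, let $r_v$ be the potential of its selected slot minus $\sum_g\beta_v^g$. By (4a), the links taken for an arc $(u,v)$ contribute at least $(r_u-r_v)_+$. Put $r'_v=\max\{r_v,1\}$ and $r''_v=\min\{r_v,0\}$. Then

$$(r_u-r_v)_+\ge(r'_u-r'_v)_++(r''_u-r''_v)_+.$$

Sum the first term on the right along the rows and the second along the columns. By (4b)–(4d), each line whose selected terminal slot has $\eta=1$ contributes at least $kT$. □

Our feasible points depend on three objects.

The first is a *table* $\theta$, which gives each slot of each node of $N$ a *signal* in $\{0,1\}$ and a *label* in $\mathbb Z_k$. The nodes $o_0$ and $o_1$ have signals 0 and 1, and both have label 0. Write $\theta(p)$ for the signals and labels of the slots selected by $p$.

The second is an offset vector $\beta$ with entries in $[0,2^{3q})$.

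The third is a family $\mathcal M$ of lists $\mathcal M_g$, $g\in\mathbb Z_k$, each containing $q^3$ integers from $[1,2^{2q}]$. We require $\mathcal M$ to be *regular*: for each $g$, the number 0, the entries of $\mathcal M_g$ and their negatives are pairwise distinct modulo $q^7$.

The point $X(\theta,\beta,\mathcal M)$ is defined in four steps.

1. For a slot of $v$ with signal $\sigma_v$, put $h_v=T(2\sigma_v-1)$ if $v$ is a terminal and $h_v=0$ otherwise. Give the slot the potential $\sigma_v+kh_v+\sum_g\beta_v^g$. Set $\eta=\sigma_v$ at a source and $\eta=1-\sigma_v$ at a sink.

2. In the copy joining a slot of $u$ to a slot of $v$, let $g_{uv}$ be the sum of the two labels. Choose the potentials between segments so that the drop across segment $g$ is
$$\beta_u^g-\beta_v^g+h_u-h_v+(\sigma_u-\sigma_v)\mathbf 1[g=g_{uv}].$$
These drops add up to the difference of the two slot potentials.

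3. In segment $g$, consider the routes of lengths $\beta_u^g-\beta_v^g+e$, where $e\in\{0\}\cup\pm\mathcal M_g$. By regularity they lie in different lanes. On each such route, let the potential drop across every link except the last equal the length of the link. All other nodes inside the segment receive the potential of its first node.

4. Put $\pi_f=\max\{\pi_v,\pi_u-\tau_f\}$ for each link $f=(u,v)$.

This point satisfies (4), and all its potentials have absolute value at most $K=2^{4q}$.

A *shift* is a vector $M$ with $M_g\in\mathcal M_g\cup\{0\}$ for all $g$. Each test configuration has a *direction* $\xi$, defined as follows.

- For $\sigma^R_{ij}$, put $\xi_v=1$ on the inner nodes of rows $R'\succ R$ and on the inner nodes of $R$ up to and including the pivot.
- For $\sigma^C_{ij}$, put $\xi_v=-1$ on the inner nodes of columns $C'\prec C$ and on the inner nodes of $C$ from the pivot onward.

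Elsewhere $\xi_v=0$. There are at most $\nu$ directions. Write $\beta-M\xi$ for the offset vector with entries $\beta_v^g-M_g\xi_v$.

**Proposition 4** *Let $\sigma$ be the vector of signals of $\theta(p)$. At the point $X(\theta,\beta,\mathcal M)$:*

*(i) inequality (5) for $(p,\beta)$ has slack $\delta(\sigma)$;*

*(ii) if $\sigma$ is a test configuration with direction $\xi$ and pivot arc $(u,v)$, and $M$ is a shift with $M_{g_{uv}}>0$, then inequality (5) for $(p,\beta-M\xi)$ has slack 0.*

*Proof* Put $\psi_v^g=h_v+M_g\xi_v$, where $M=0$ in case (i). All routes used are among those of step 3. Each contributes the positive part of the drop across its segment minus its length. Hence the left-hand side of (5) equals

$$\sum_{(u,v)\in H}\ \sum_{g}\Big(\psi_u^g-\psi_v^g+(\sigma_u-\sigma_v)\mathbf 1[g=g_{uv}]\Big)_+. \tag{6}$$

The right-hand side is $kT$ times the number of active terminals.

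In case (i), an arc at an active terminal contributes $kT$, plus 1 if it is a descent. An arc at an inactive terminal contributes 0 and is not a descent. Any other arc contributes 1 if it is a descent and 0 otherwise. This proves (i).

In case (ii), call a line active if its terminal is active. The active lines are the rows $R'\succeq R$ for $\sigma^R_{ij}$, and the columns $C'\preceq C$ for $\sigma^C_{ij}$. They are arc-disjoint.

Consider an arc $(u,v)$ on no active line. It is not a descent, and $\psi_u^g\le\psi_v^g$ for all $g$. For $\sigma^R_{ij}$, this holds because the column successor of a node with $\xi=1$ either has $\xi=1$ or is a sink with $h=T$. For $\sigma^C_{ij}$, it holds because the row predecessor of a node with $\xi=-1$ either has $\xi=-1$ or is a source with $h=-T$. Such arcs contribute nothing to (6).

Along an active line, $\psi^g$ is nonincreasing and falls by $T$ in total, and the signals at the two ends are equal. The only ascent on any active line is the pivot arc. There $\psi^{g_{uv}}$ falls by $M_{g_{uv}}\ge1$. Thus, all expressions in parentheses in (6) are nonnegative along an active line, and they telescope to $kT$. This proves (ii). □

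Let $\mathbf S$ be the matrix of slacks of all inequalities (5) at all points $X(\theta,\beta,\mathcal M)$. Its columns are indexed by the pairs $(p,\beta')$ and do not depend on the lists.

## 4 The lower bound

### 4.1 Random shifts

Generate each list $\mathcal M_g$ by drawing, for every $j\in\{q+1,\dots,2q\}$, $q^2$ uniform integers from $[1,2^j]$. All draws are independent. Each congruence forbidden by regularity has probability $O(q^{-7})$, so $\mathcal M$ is regular with probability $1-O(k/q)\ge1/2$.

The next proof combines a density increment with a second moment estimate for spread sets, a notion familiar from work on sunflowers (Alweiss et al. 2021).

**Proposition 5** *Let $B\subseteq\Omega=\{0,\dots,2^{2q}-1\}^k$, and let $\omega$ be uniform in $\Omega$ and independent of $\mathcal M$. The probability that $\omega\in B$ while $\omega+M\notin B$ for every nonzero shift $M$ is at most $q^{-k/2}+2^{-q}$.*

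*Proof* Split the draws into $q$ independent batches, each with $q$ draws for every pair $(g,j)$. A batch *succeeds* for $\omega$ if it supplies a nonzero shift $M$ with $\omega+M\in B$. Let $B'$ consist of the points of $B$ for which one batch succeeds with probability less than $1/2$. For a point of $B\setminus B'$, all batches fail with probability at most $2^{-q}$. It suffices to show that $B'$ has density at most $q^{-k/2}$. Suppose otherwise.

Consider boxes in which $t$ coordinates are fixed and the others range over dyadic intervals of a common length $2^j$, where $q\le j\le2q$. Put $\epsilon=2^{-k-1}$. Choose a box maximizing

$$(\text{density of $B'$ in the box})\cdot q^{-t/2}(1+\epsilon)^{-(2q-j)}.$$

The maximum exceeds $q^{-k/2}$. Hence $t<k$. Also $j>q$, since $(1+\epsilon)^q\ge q^{k/2}$ by (3). Let $\alpha$ be the density of $B'$ in this box, and put $k'=k-t$.

Halve all $k'$ intervals. By maximality, each of the $2^{k'}$ resulting boxes has density at most $(1+\epsilon)\alpha$. Their average density is $\alpha$, so each has density at least $\alpha/2$. Choose $\omega\in B'$ in the product of the lower halves. Let $B^+$ be the part of $B'$ in the product of the upper halves.

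From one batch, form $q^{k'}$ shifts by using a draw at scale $j$ in each free coordinate and 0 in each fixed coordinate. Let $Y$ count those with $\omega+M\in B^+$. Each of them has this property with probability

$$\gamma=|B^+|\,2^{-jk'}\ge\alpha2^{-k-1}.$$

Suppose that two shifts use the same draws in exactly the free coordinates $J\ne\emptyset$. Condition on the first one and on its landing in $B^+$. The probability that the second lands in $B^+$ is at most the density of $B'$ in the box obtained by also fixing the coordinates in $J$. By maximality, this density is at most $\alpha q^{|J|/2}$. Therefore,

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+\sum_{J\ne\emptyset}q^{-|J|}\,\frac{\alpha q^{|J|/2}}{\gamma}\le1+2^{2k+1}q^{-1/2}\le2.$$

Thus, $\Pr[Y>0]\ge1/2$, which contradicts $\omega\in B'$. □

### 4.2 From rectangles to subcubes

The following is a version of the uniform marginals lemma of Göös et al. (2020). We include a proof for our alphabet and parameters.

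**Proposition 6** *Let $I\subsetneq N$. Let $\Pi$ be a nonempty set of pointer vectors that agree on $I$. Assume that, for every nonempty $J\subseteq N\setminus I$, a uniform $p\in\Pi$ takes any prescribed values on $J$ with probability at most $kq^{-|J|/2}$. Let $\Theta$ be a set of tables of density at least $2^{-q^{1/8}}$.*

*Then, for uniform $(\theta,p)\in\Theta\times\Pi$, the restriction of $\theta(p)$ to $N\setminus I$ takes each possible value with probability between $0.95\,(2k)^{-|N\setminus I|}$ and $1.05\,(2k)^{-|N\setminus I|}$.*

*Proof* Fix a value $\zeta$ and put

$$W(\theta)=(2k)^{|N\setminus I|}\Pr_{p\in\Pi}[\theta(p)=\zeta\text{ on }N\setminus I].$$

For a uniform table, $\mathbb EW=1$. We must estimate $\mathbb E[W\mid\Theta]$. For $1\le t\le q^{1/4}$, (3) gives

$$\epsilon_t:=\sum_{\emptyset\ne J\subseteq N\setminus I}k\,(2ktq^{-1/2})^{|J|}\le4k^2\nu tq^{-1/2}\le tq^{-3/8}.$$

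Draw $p^1,\dots,p^t$ independently from $\Pi$. Let $c_s$ count the nodes of $N\setminus I$ at which $p^s$ selects a slot selected earlier. Then $\mathbb EW^t=\mathbb E(2k)^{c_1+\dots+c_t}$. Given the earlier draws, the expectation of $(2k)^{c_s}$ is at most $1+\epsilon_t$. With $t=\lfloor q^{1/4}\rfloor$, Hölder's inequality yields

$$\mathbb E[W\mid\Theta]\le2^{q^{1/8}/t}(1+\epsilon_t)=1+o(1).$$

For the lower bound, apply **F2** to the indicators indexed by $p\in\Pi$. The underlying independent events are that a given slot of $v$ carries $\zeta_v$. The ratio $\Delta/(\mathbb EX)^2$ is at most $\epsilon_1$. Hence $\Pr[W\le0.99]\le\exp(-\Omega(q^{3/8}))$, which is negligible compared with the density of $\Theta$. Thus, $\mathbb E[W\mid\Theta]\ge0.99-o(1)$. □

**Proposition 7** *The matrix $\mathbf S$ is not a sum of $r\le q^{k/4}$ nonnegative matrices of rank one.*

*Proof* Suppose that $\mathbf S=\sum_{\rho=1}^rA_\rho B_\rho^\top$ with nonnegative vectors $A_\rho$, indexed by points, and $B_\rho$, indexed by inequalities. We construct a function excluded by Proposition 2.

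*Step 1: choosing offsets and lists.* Draw $\mathcal M$ as in Sect. 4.1, and draw the entries of $\beta$ at inner nodes uniformly from $[0,2^{3q})$. Call $p$ *bad* if there are a term $\rho$ and a direction $\xi$ such that

$$B_\rho(p,\beta)>0\quad\text{and}\quad B_\rho(p,\beta-M\xi)=0\ \text{ for every nonzero shift }M. \tag{7}$$

Fix $p$, $\rho$ and $\xi$. Replacing $\beta$ by $\beta-\omega\xi$, with $\omega$ uniform in $\Omega$, changes its distribution by at most $k\nu2^{-q}$ in total variation. For fixed $\beta$, apply Proposition 5 to the set $\{\omega:B_\rho(p,\beta-\omega\xi)>0\}$. It follows that (7) has probability at most

$$q^{-k/2}+(1+k\nu)2^{-q}\le2q^{-k/2}.$$

Sum over $\rho$ and $\xi$, and condition on regularity. We can then fix $\beta$ and a regular $\mathcal M$ for which at most a fraction $4\nu q^{-k/4}$ of the pointer vectors is bad.

*Step 2: partitioning rectangles.* Restrict $\mathbf S$ to the points $X(\theta,\beta,\mathcal M)$ and the inequalities $(p,\beta)$, with only $\theta$ and $p$ varying. By Proposition 4(i), the entry at $(\theta,p)$ is the number of descents of the signals of $\theta(p)$. In particular, it is at most $2\nu$.

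Taking level sets of $A_\rho$ and $B_\rho$, write each restricted term as a positive combination of indicators of rectangles $\Theta\times\Pi$ contained in its support. The coefficients of one term add up to its largest entry. Thus, all coefficients add up to at most $2\nu r$.

We partition each rectangle following Göös et al. (2020). First remove the bad vectors from $\Pi$. While the remaining set has density at least $q^{-k/2}$, choose an inclusion-maximal $I\subseteq N$ on which at least a fraction $q^{-|I|/2}$ of its vectors agree, and split off these vectors as a part $\Pi'$. Since $q^{-k/2}q^{-|I|/2}\le q^{-|I|}$, we have $|I|\le k$. By maximality, prescribed values on any nonempty $J\subseteq N\setminus I$ have probability less than $q^{-|J|/2}$ in $\Pi'$. Discard the final remainder.

For each $\Pi'$, partition $\Theta$ according to the signals and labels of the $|I|$ slots selected on $I$. Discard the parts of density less than $2^{-q^{1/8}}$. Call each remaining product $\Theta'\times\Pi'$ a *piece*. Its signals on $I$ define a subcube $Q$. If the original rectangle has coefficient $\kappa$, put

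$$\kappa_Q=\kappa\cdot2^{|I|}\cdot(\text{density of }\Theta')\cdot(\text{density of }\Pi').$$

Let $\Phi(\sigma)=\sum\kappa_Q\mathbf 1[\sigma\in Q]$, where the sum is over all pieces.

*Step 3: conditions (i) and (ii) of Proposition 2.* Fix $\sigma$, and average the restricted matrix over uniform pairs $(\theta,p)$ for which $\theta(p)$ has signals $\sigma$. The average is $\delta(\sigma)$. By Proposition 6, a piece contributes between $0.95\kappa_Q$ and $1.05\kappa_Q$ if $\sigma\in Q$. Otherwise it contributes nothing.

Under this distribution $p$ is uniform, so the bad vectors contribute at most $8\nu^2q^{-k/4}$. Within one rectangle, the discarded remainder has probability at most $q^{-k/2}$. The discarded sets of tables have probability at most $2^\nu(2k)^k2^{-q^{1/8}}\le q^{-k/2}$. Hence everything removed contributes at most

$$8\nu^2q^{-k/4}+4\nu rq^{-k/2}=o(1).$$

We obtain $0.95\,\Phi(\sigma)\le\delta(\sigma)\le1.05\,\Phi(\sigma)+o(1)$, which gives (i) and (ii).

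*Step 4: condition (iii).* Consider a piece $\Theta'\times\Pi'$ arising from term $\rho$. Suppose that its subcube contains a test configuration $\sigma$ whose pivot is not in $I$. Let $\xi$ be the direction of $\sigma$.

No $p\in\Pi'$ is bad, so each has a nonzero shift $M(p)$ with $B_\rho(p,\beta-M(p)\xi)>0$. For some $g$, the set $\Pi''$ of those $p$ with $M_g(p)>0$ contains at least a fraction $1/k$ of $\Pi'$. Therefore, Proposition 6 applies to $\Theta'\times\Pi''$.

Prescribe the signals $\sigma$ on $N\setminus I$. Prescribe labels there so that the labels at the ends of the pivot arc add up to $g$. This is possible because the pivot is not in $I$. By Proposition 6, some $(\theta,p)\in\Theta'\times\Pi''$ realizes these values.

Term $\rho$ is positive at the point $X(\theta,\beta,\mathcal M)$ and the inequality $(p,\beta-M(p)\xi)$. By Proposition 4(ii), this entry of $\mathbf S$ is 0. The contradiction proves (iii). Thus, $\Phi$ has all three properties, which is impossible by Proposition 2. □

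### 4.3 Proofs of the theorems

*Proof of Theorem 1* We embed (4) in a face of $P(\mathbf d)$. For each variable $\pi_w$ create vertices $w\in V$ and $\bar w\in U$, and set the profits as follows.

- Put $d_{w\bar w}=2K$.
- For each constraint $\pi_u-\pi_v\le\tau$ in (4a), put $d_{v\bar u}=2K-\tau$.
- For each lower bound $\pi_w\ge\alpha$ in (4b) or (4c), create an extra vertex $s\in U$ with $d_{ws}=K+\alpha$.
- For each upper bound $\pi_w\le\alpha$ in (4b) or (4d), create an extra vertex $s\in V$ with $d_{s\bar w}=K-\alpha$.

Add further extra vertices until $|V|=|U|=n$, and set all other profits to 0. The matrix is nonnegative, its entries have $O(q)$ bits, and it is computable in polynomial time.

Consider the face of $P(\mathbf d)$ obtained as follows. First set all deletion variables to 0, except those of the extra vertices created for (4c) and (4d). Then impose $\lambda_w+\mu_{\bar w}=2K$ for all $w$, and $\lambda_s+\mu_{s'}=0$ for all extra vertices $s\in V$ and $s'\in U$.

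On this face all extra vertices of $V$ have a common price $\lambda^*$, and those of $U$ have price $-\lambda^*$. Put $\pi_w=\lambda_w-\lambda^*-K$, and let $\eta_t$ be one minus the corresponding deletion variable. This affine map sends every solution of (1) on the face to a solution of (4). Hence the inequalities (5) are valid on the face.

Conversely, every point $X(\theta,\beta,\mathcal M)$ is the image of a solution of (1) on the face. Take $\lambda_w=K+\pi_w$ and $\mu_{\bar w}=K-\pi_w$, and give all extra vertices the price 0. These prices are nonnegative, so the remaining constraints of (1) hold.

Thus, $\mathbf S$ is a matrix of slacks for a face of $P(\mathbf d)$. By **F1** and Proposition 7,

$$\operatorname{xc}(P(\mathbf d))\ge q^{k/4}-1=n^{(1/44-o(1))\log\log n},$$

which exceeds the stated bound for large $n$. □

*Proof of Theorem 2* Use the variables $x_w=(\pi_w+kT)/(1+2kT)$. Impose (4a), (4b) and $|\pi_w|\le K$, and require $x_t\in\{0,1\}$ at all terminal slots. This is a bounded mixed-integer dual network set with at most $n$ variables.

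Put $\eta_t=x_t$ at sources and $\eta_t=1-x_t$ at sinks. Then every point of the set satisfies (4), and all points $X(\theta,\beta,\mathcal M)$ belong to the set. The bound follows from **F1** and Proposition 7 as before. □

## 5 Concluding remarks

The deletion and price constraints of linear assignment interdiction admit polynomial-time linear optimization, but in general no ideal linear formulation of polynomial size. By Proposition 1, compact formulations do exist for polynomially bounded integer profits. Theorem 1 shows that their dependence on the profits cannot be made polynomial in the encoding length.

The bound concerns the whole polyhedron $P(\mathbf d)$, i.e., formulations that are exact for all capacities $\mathbf w$ in (2). It makes no claim about formulations that need to be exact only for $\mathbf w=\mathbf 1$, or about semidefinite formulations. We also do not claim that the exponent is optimal. One logarithm is lost in Proposition 2, and the other comes from the size of the graph $\Gamma$. A smaller system of crossing paths with the same gluing property would give a stronger bound.
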